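# Sharp Error Exponents for Linear GNNs and the Expressive Power of Graph Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which classes of a contextual stochastic block model (CSBM) can be told apart by a message-passing network without activation functions, and at what error rate. On the noiseless version of the model, such networks are strictly weaker than color refinement. We prove that the gap closes on the sampled graph: any two classes that color refinement separates are separated by a linear network of bounded depth. Graph noise supplies the missing nonlinearity.

For degrees of order $\nu\to\infty$ with $\nu=n^{o(1)}$, a finite linear-algebra test decides whether linear networks reach a signal-to-noise ratio of at least order $\sqrt\nu$ or gain nothing from the graph. For every invertible connectivity matrix we find the exact exponent of their best misclassification error. When color refinement separates all classes, this exponent is the Chernoff–Hellinger divergence, so linear networks reach the exact recovery threshold.

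## 1 Introduction

A graph neural network (GNN) alternates aggregation over neighbors with a pointwise nonlinearity. On node classification benchmarks the nonlinearity can often be removed at little cost [3, 4]. Expressivity theory suggests that the cost should be high. Nonlinear networks have the power of color refinement, also called the Weisfeiler–Leman test [5, 6], while linear ones only count walks [7, 8, 9].

Vinas and Amini [1] studied the linear features $A^kX$, or *poly-GNNs*, on random graphs with degrees of order $\nu$. They found a signal-to-noise ratio (SNR) of order $\sqrt\nu$ at every depth. They identified *graph noise*, the deviation of $A$ from its mean, as the limiting factor.

Their theorem assumes that the noiseless network already separates the classes, and they note that other walks may dominate when it does not. Also, an SNR of order $\sqrt\nu$ only bounds the error by $O(1/\nu)$. This leaves open which classes a linear network can separate, and how small its error can be. We address both questions, and find that graph noise enlarges what a linear network can compute.

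### 1.1 SSNC with Linear GNNs

In semi-supervised node classification (SSNC) one observes an adjacency matrix $A$, features $X\in\mathbb R^{n\times d}$, and some of the labels $y_i\in[L]$. The observed labels serve to train a network that predicts the others. We allow $d=0$.

In a message-passing layer, node $i$ sums over its neighbors $j$ a message that depends on the states of $i$ and $j$. If the message and the update are linear, the network is
$$
Z^{(0)}=[\mathbf 1,X],\qquad Z^{(r+1)}=Z^{(r)}\Theta_0^{(r)}+AZ^{(r)}\Theta_1^{(r)}+DZ^{(r)}\Theta_2^{(r)},
$$
where $D$ is the diagonal matrix of degrees. Equivalently, each layer may aggregate with both $A$ and the Laplacian. Poly-GNNs are the case $\Theta_2=0$.

A *word* of length $r$ is a product of $r$ factors from $\{A,D\}$ applied to $\mathbf 1$ or to a column of $X$. The scalar outputs of depth-$k$ networks form the span $\mathcal N_k$ of the words of length at most $k$. We evaluate them at a fixed node $o$. Thus $\phi\in\mathcal N_k$ is a function of the ball of radius $k$ around $o$. Its coefficients may depend on $n$ and on the model, but not on the sample.

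### 1.2 CSBM and Color Refinement

In the CSBM [12] the labels are i.i.d. with law $\pi$. Given the labels, independently for all $i$ and all $i<j$,
$$
A_{ij}\sim\operatorname{Bern}(\nu B_{y_iy_j}/n),\qquad x_i=\mu_{y_i}+\sigma\varepsilon_i,\qquad \varepsilon_i\sim N(0,I_d),
$$
where $B$ is symmetric and nonnegative. Put $P=B\operatorname{diag}(\pi)$ and $\kappa=P\mathbf 1$. Let $f_0=\mathbf 1\in\mathbb R^L$, and let $f_m=(\mu_{\ell m})_{\ell\in[L]}$ list the class means of feature $m$.

We use three subspaces of $\mathbb R^L$. Products of vectors are entrywise.

- $\mathcal V_0$ is the smallest subspace containing $f_0,\dots,f_d$ that is closed under $P$ and under multiplication by $\kappa$. On the noiseless graph, $A$ and $D$ act as $\nu P$ and $\nu\kappa$. So $\mathcal V_0$ is what linear networks compute there.
- $\mathcal E$ is the smallest subspace containing $\mathbf 1$ that is closed under $P$ and under products. It consists of the vectors constant on the cells of a partition of $[L]$. These cells, the *colors*, are the output of color refinement on $P$.
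- $\mathcal V$ is the smallest subspace containing $f_0,\dots,f_d$ that is closed under $P$ and under multiplication by every element of $\mathcal E$.

We will show that on the sampled graph $\mathcal V$ takes the place of $\mathcal V_0$.

**Example 1.** Take $d=0$, uniform $\pi$, and the invertible matrix
$$
B=\begin{pmatrix}1&9&1&5&5\\9&1&3&3&1\\1&3&5&5&3\\5&3&5&1&3\\5&1&3&3&5\end{pmatrix}.
$$
Here $\mathcal V_0=\operatorname{span}\{\mathbf 1,e_1,e_2-e_3\}$. On the noiseless graph, classes 4 and 5 therefore get identical outputs, whatever the depth and the weights. But degrees isolate class 1, edges to class 1 isolate classes 2 and 3, and edges to class 2 split 4 from 5. Hence $\mathcal V=\mathcal E=\mathbb R^5$.

**How noise helps.** Let $\xi$ be the diagonal matrix of degree fluctuations divided by $\sqrt\nu$, and let $W$ be the graph noise divided by $\sqrt\nu$. Roughly speaking, polynomials in $D$ and in $A$ can extract both.

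For $g\in\mathbb R^L$, the diagonal of $W\operatorname{diag}(g_{y_i})W$ is close to $((Pg)_{y_i})_i$. Conjugating by $e^{it\xi}$ preserves this diagonal. It gives the other entries random phases, and a further aggregation averages them away. So a linear network that can multiply by $g$ can also multiply by $Pg$. This is one round of color refinement.

### 1.3 Paper Overview

**Technical Contributions.** The analysis provides:

- An exact expansion of $A$ and $D$ on the local limit, with three terms of orders $\nu$, $\sqrt\nu$ and $1$.
- An invariant-subspace argument that makes the mechanism above rigorous at bounded depth.
- A bound showing that, at exponential scale, only the edges at the classified node contribute noise.
- Lower bounds that hold uniformly over all weights.

Section 2 states the results and discusses earlier work. Section 3 constructs the signal, and Section 4 bounds the noise from both sides. The appendix proves two approximation lemmas.

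**Notation.** We write $\mathbb P_\ell,\mathbb E_\ell,\operatorname{Var}_\ell$ for quantities conditioned on $y_o=\ell$, and $P_{\ell*}$ for row $\ell$ of $P$. Constants $c,C>0$ do not depend on $n$, and $n$ is taken large.

## 2 Main result

We assume only the following.

**(A1)** The parameters $L,d,\pi,B,\mu,\sigma$ are fixed, with $\sigma>0$ and $\pi_\ell,\kappa_\ell>0$ for all $\ell$.

**(A2)** $\nu=\nu_n\to\infty$ and $\nu=n^{o(1)}$.

Fix classes $\ell\ne\ell'$. With $0/0=0$, the best SNR and the best error at depth $k$ are
$$
\mathrm{SNR}_k=\sup_{\phi\in\mathcal N_k}\frac{|\mathbb E_\ell\phi-\mathbb E_{\ell'}\phi|}{(\operatorname{Var}_\ell\phi+\operatorname{Var}_{\ell'}\phi)^{1/2}},\qquad
R_k=\inf_{\phi\in\mathcal N_k}\big[\mathbb P_\ell(\phi\le0)+\mathbb P_{\ell'}(\phi>0)\big].
$$
Ignoring the graph gives $\mathrm{SNR}_0=\|\mu_\ell-\mu_{\ell'}\|/(\sqrt2\sigma)$.

Call the pair *separable* if $(Pv)_\ell\neq(Pv)_{\ell'}$ for some $v\in\mathcal V$. For $a,p\in\mathbb R_+^L$ and a subspace $\mathcal U\subseteq\mathbb R^L$, let
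$$
H(a\,|\,p)=\sum_c\Big(a_c\log\frac{a_c}{p_c}-a_c+p_c\Big),\qquad
I_{\mathcal U}=\min_{\substack{a,a'\in\mathbb R^L_+\\ a-a'\perp\,\mathcal U}}\max\{H(a|P_{\ell*}),\,H(a'|P_{\ell'*})\}.
$$
Orthogonality here is Euclidean. The minimum is finite and attained, since $a=a'=0$ is feasible and $H(\cdot|p)$ has compact sublevel sets. It is the cost of producing two neighborhoods that $\mathcal U$ cannot distinguish. By the minimax theorem,
$$
I_{\mathbb R^L}=\sup_{0<t<1}\sum_c\big(tP_{\ell c}+(1-t)P_{\ell'c}-P_{\ell c}^tP_{\ell'c}^{1-t}\big),
$$
which is the Chernoff–Hellinger divergence of Abbe and Sandon [18].

### 2.1 Informal statement

**Theorem 1 (Informal).** *For a separable pair, a linear network of bounded depth has SNR at least of order $\sqrt\nu$ and exponentially small error. Classes of different colors are always separable. For any other pair, no fixed depth improves on the SNR of the raw features. If $B$ is invertible, the best error is $\exp(-(I_{\mathcal V}+o(1))\nu)$.*

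In Example 1, a linear network thus distinguishes classes 4 and 5 with the optimal exponent, although none distinguishes them on the noiseless graph.

### 2.2 Formal statement

Assume (A1)–(A2) throughout. We state three components and then combine them.

**Theorem 2 (Signal).** *There is $k_1$ such that for every $g\in P\mathcal V$, some $G\in\mathcal N_{k_1}$ satisfies $\mathbb E_c(G-g_c)^2=O(1/\nu)$ for all $c\in[L]$.*

**Theorem 3 (Noise upper bound).** *There is $k_0\ge k_1$ such that for every $w\in P\mathcal V$, some $\phi\in\mathcal N_{k_0}$ satisfies, for all $\delta>0$ and $c\in[L]$,*
$$
\frac1\nu\log\mathbb P_c\Big(\Big|\phi-\frac1\nu\sum_{j\sim o}w_{y_j}\Big|>\delta\Big)\to-\infty .
$$

**Theorem 4 (Noise lower bound).** *Fix $k$.*

*(a) If the pair is not separable, then $\mathrm{SNR}_k\le \mathrm{SNR}_0+o(1)$.*

*(b) For every pair, $R_k\ge\exp(-(I_{\mathcal V}+o(1))\nu)$.*

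*(c) Suppose $\mathcal V$ is closed under products. Then (b) holds even when $\phi$ ranges over all measurable functions of the radius-$k$ ball with its features. For a pair that is not separable, the error of all such functions stays bounded away from zero.*

**Theorem 5 (Main result).** *Fix $k\ge k_0$.*

*(i) If the pair is separable, then $\mathrm{SNR}_k\ge c\sqrt\nu$ and $I_{P\mathcal V}>0$. Otherwise $\mathrm{SNR}_k\to\mathrm{SNR}_0$. Classes of different colors are separable.*

*(ii) We have*
$$
e^{-(I_{\mathcal V}+o(1))\nu}\le R_k\le e^{-(I_{P\mathcal V}-o(1))\nu}.
$$
*If $B$ is invertible, then $-\nu^{-1}\log R_k\to I_{\mathcal V}$.*

*(iii) Suppose $B$ is invertible and $\mathcal V=\mathbb R^L$, which holds whenever all classes have different colors. Let $\nu=\alpha\log n$ with $\alpha\min_{\ell\ne\ell'}I_{\mathbb R^L}>1$. Then the signs of the outputs of one depth-$k_0$ linear network determine all $n$ labels with probability tending to one.*

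*Proof.* The matrix $P$ is diagonalizable, hence injective on its range. Therefore
$$
P:\ P\mathcal V\to P\mathcal V\ \text{ is a bijection.}\tag{1}
$$

(i) The SNR claims follow from Theorems 2 and 4(a). Next, $I_{P\mathcal V}=0$ exactly when $P_{\ell*}-P_{\ell'*}\perp P\mathcal V$. By (1), this means that the pair is not separable. For such a pair, $\{g\in\mathcal E:g_\ell=g_{\ell'}\}$ contains $\mathbf 1$ and is closed under $P$ and products. It therefore equals $\mathcal E$, and the two classes have the same color.

(ii) The lower bound is Theorem 4(b). For the upper bound we may assume $I_{P\mathcal V}>0$. Take $0<J<I_{P\mathcal V}$. The compact convex sets $\{H(\cdot|P_{\ell*})\le J\}$ and $\{H(\cdot|P_{\ell'*})\le J\}$ have disjoint projections onto $P\mathcal V$. So there are $w\in P\mathcal V$, $b\in\mathbb R$ and $\delta>0$ with $a^Tw\ge b+2\delta$ on the first set and $a^Tw\le b-2\delta$ on the second.

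Let $N_c$ count the neighbors of $o$ in class $c$. Then
$$
\nu^{-1}\log\mathbb E_\ell e^{t^TN}\to\sum_cP_{\ell c}(e^{t_c}-1).
$$
The Legendre transform of this limit is $H(\cdot|P_{\ell*})$. The Chernoff bound gives $\mathbb P_\ell(N^Tw/\nu\le b+\delta)\le e^{-(J-o(1))\nu}$, and the symmetric bound holds for $\ell'$. Use the network $\phi-b$, with $\phi$ from Theorem 3, and let $J\uparrow I_{P\mathcal V}$. If $B$ is invertible, then $P\mathcal V=\mathcal V$.

(iii) Use one output per pair and predict the class that wins all its comparisons. By (ii), each node is misclassified with probability $o(1/n)$. ∎

Without features, the condition on $\alpha$ in (iii) is the information-theoretic threshold [18]. Also, $\mathcal V=\mathcal E$ whenever the feature means are constant on colors. For invertible $B$, Theorem 4(c) then shows that no nonlinear GNN of bounded depth has a better exponent than a linear one.

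**Nonlinearity can still matter for features.** Let $\pi$ be uniform, let $B$ have rows $(4,2,4,2)$, $(2,4,4,2)$, $(4,4,1,3)$, $(2,2,3,5)$, and let $d=1$ with $f_1=(1,-1,0,0)$. Then $\mathcal V=\operatorname{span}\{\mathbf 1,f_1\}$, so classes 3 and 4 are not separable. Yet $Bf_1^2=(6,6,8,4)$, so aggregating the squared feature separates them.

**The degree term cannot be omitted.** Take uniform classes in $\mathbb Z_9$, with $B_{c,c+1}=B_{c+1,c}=1+(c\bmod 3)$ and all other entries zero. Let $d=1$ and $f_1=e_0$. The degree of a class determines its residue mod 3. Hence $e_1,e_2\in\mathcal V$, and classes 3 and 6 are separable.

On the other hand, the matrix of expected $k$-walk counts between classes is symmetric and invariant under a shift by 3. Its $(3,0)$ and $(6,0)$ entries are therefore equal, as are the sums of rows 3 and 6. Every poly-GNN has the same mean on these two classes.

**The weights can be learned.** Our networks cancel leading terms, so their weights depend on $\nu$. However, $\mathcal N_{k_0}$ has bounded dimension. By the Vapnik–Chervonenkis bound, minimizing the training error on any diverging number of uniformly sampled labeled nodes gives vanishing error for a separable pair.

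### 2.3 Previous Work

The closest work is that of Vinas and Amini [1], who later proved a central limit theorem for poly-GNN features [2]. The bounds of [1] cover denser graphs than ours and allow sub-Gaussian features. They require $\nu\gtrsim\log n$ and that $P^kf_m$ separate the classes for some $m$. Theorem 5 replaces this assumption by a necessary and sufficient condition for linear message passing, and it identifies the error exponent.

Baranwal, Fountoulakis and Jagannath [13] analyzed one convolution on the CSBM. Exact classification by corrected convolutions at polylogarithmic degree is studied in [14, 15]. For a two-class high-dimensional model, Duranthon and Zdeborová [16] predict by the replica method that two convolutions reach the Bayes rate. Baranwal [17] treats the value of depth at bounded degree. The exact recovery threshold is due to Abbe and Sandon [18], and one eigenvector attains it for two symmetric classes [19]. The linear methods in these works use a signal that is already present in the expected graph.

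The limits of linear and walk-based aggregation on deterministic graphs are described in [7, 8, 9]. Convergence to graphon limits [10, 11] carries such limits over to random graphs when the normalized weights are fixed. Theorem 5 shows that they can fail once the weights depend on $\nu$. The universality theorem of Wang and Zhang [4] is of a different kind, since it uses filters of degree up to $n-1$ fitted to one graph.

Several of our tools are borrowed. Our basis is the iterated Poisson chaos expansion [22], and the formula for $D$ is the classical Fock representation of a Poisson variable [23]. Jones and Pesenti [20] use a tree basis on which a Wigner matrix adds or removes a root edge. Identity (5) below underlies Shlyakhtenko's treatment of variance profiles [21]. Random probes are a standard way to estimate a diagonal [24], random identifiers are known to strengthen nonlinear GNNs [25], and degrees serve as identifiers in [26]. The new step is that a linear network of bounded depth can draw such probes from the graph itself.

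## 3 Signal Analysis

For $a\in\mathbb R_+^L$ and $\mu\in\mathbb R^d$, let $\mathbb Q_{a,\mu}$ be the law of the following random tree.

- The root has feature $N(\mu,\sigma^2I)$ and independent $\operatorname{Poi}(\nu a_c)$ numbers of children with label $c$.
- Any other vertex $u$ has feature $\mu_{y_u}+\sigma\varepsilon_u$ and independent $\operatorname{Poi}(\nu P_{y_uc})$ numbers of children with label $c$.

Children are listed in random order. Let $\mathbb Q_\ell$ be the case $a=P_{\ell*}$, $\mu=\mu_\ell$, with root label $\ell$. Let $\mathbb Q=\sum_\ell\pi_\ell\mathbb Q_\ell$. The same symbols denote expectations. The next lemma is proved in Appendix A.

**Lemma 1.** *Fix $k,a,\mu$. Each word has fourth moment $O(\nu^C)$ under $\mathbb Q_{a,\mu}$. Moreover, the following hold uniformly over $\phi\in\mathcal N_k$.*

*(a) If $\phi$ has mean $m$ and variance $s^2$ under $\mathbb Q_\ell$, then $\mathbb E_\ell\phi=m+o(s)$ and $\operatorname{Var}_\ell\phi=(1+o(1))s^2$.*

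*(b) If $m=\mathbb Q_{a,\mu}[\phi]$, then both $\{\phi\le m\}$ and $\{\phi\ge m\}$ have $\mathbb Q_{a,\mu}$-probability at least $\nu^{-C}$.*

### 3.1 Exact Decomposition of the Aggregation Operators

A *pattern* is an isomorphism class of finite rooted trees whose vertices carry marks $(c,m)\in[L]\times\{0,\dots,d\}$. In all patterns and trees, adjacent labels $c,c'$ must satisfy $B_{cc'}>0$. Terms that violate this are read as zero.

Write $\bullet_c$ for the single vertex marked $(c,0)$. Set $\beta_\ell(\bullet_c)=P_{\ell c}$, and $\beta_\ell(S)=0$ for all other patterns.

For a tree $T$ with labels and features, let $\eta$ be the point measure of the subtrees $T_u$ at the children $u$ of the root. Under $\mathbb Q_\ell$ it is a Poisson process with intensity $\Lambda_\ell=\nu\sum_cP_{\ell c}\mathbb Q_c$. For $g\in L^2(\Lambda_\ell)$ put
$$
\Phi_g(\eta)=e^{-\int g\,d\Lambda_\ell}\prod_{x\in\eta}(1+g(x)).
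$$
The Poisson generating functional gives $\mathbb Q_\ell[\Phi_g\Phi_h]=\exp\int gh\,d\Lambda_\ell$. Directly from the definition,
$$
\Phi_g(\eta+\delta_x)=(1+g(x))\Phi_g(\eta),\tag{2}
$$
$$
\sum_{x\in\eta}h(x)\Phi_g(\eta-\delta_x)=\partial_s\Phi_{g+sh}(\eta)\big|_{s=0}+\Phi_g(\eta)\int h\,d\Lambda_\ell.\tag{3}
$$

Let the pattern $S$ have root mark $(\ell,m)$ and branches $S_1,\dots,S_r$, whose roots have labels $c_1,\dots,c_r$. With $\varepsilon_{o0}=1$, define recursively
$$
\Psi_S(T)=1\{y_o=\ell\}\,\varepsilon_{om}\,\nu^{-r/2}\,[t_1\cdots t_r]\,\Phi_{\sum_jt_j\Psi_{S_j}}(\eta),
$$
where the brackets extract a Taylor coefficient.

Compare coefficients in the formula for $\mathbb Q_\ell[\Phi_g\Phi_h]$. This shows that $\Psi_S$ and $\Psi_{S'}$ are orthogonal unless they have the same root mark and the same number $r$ of branches. In that case,
$$
\mathbb Q_\ell[\Psi_S\Psi_{S'}]=\sum_{\rho\in\mathfrak S_r}\prod_{j=1}^rP_{\ell c_j}\,\mathbb Q_{c_j}[\Psi_{S_j}\Psi_{S'_{\rho(j)}}].\tag{4}
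$$
By induction, distinct patterns are orthogonal, and *their norms do not depend on $\nu$*. In particular, $\int\Psi_S\,d\Lambda_c=\nu\beta_c(S)$ for every $c$.

Let $\mathcal F$ be the real span of the patterns, with inner product $\langle S,S'\rangle=\mathbb Q[\Psi_S\Psi_{S'}]$. Let $\mathcal H$ be its complex Hilbert completion, and extend $\Psi$ linearly to $\mathcal F$.

We identify $g\in\mathbb R^L$ with $\sum_cg_c\bullet_c$, so that $\Psi_g=g_{y_o}$. Input column $m\ge1$ is represented by a vector $\mathsf x_m\in\mathcal F$. It equals $f_m$ plus $\sigma$ times the sum over $c$ of the single vertices marked $(c,m)$. Put $\mathsf x_0=f_0$.

Define the following operators on $\mathcal F$. None of them depends on $\nu$.

- $\mathsf M_gS=g_\ell S$ for $g\in\mathbb R^L$, and $\mathsf NS=rS$.
- $\mathsf PS=\sum_c\beta_c(S)\bullet_c$. Thus $\mathsf P$ acts as $P$ on $\mathbb R^L$ and kills all other patterns. It is self-adjoint.
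- $\mathsf L$ places a new root $\bullet_c$ above the old root, summed over $c$.
- $\mathsf C$ attaches a new leaf $\bullet_c$ to the root, summed over $c$.
- $\mathsf R$ moves the root to one of its children, summed over the children.

Write $S-S_j$ for $S$ with branch $j$ removed. By (4) and $\pi_\ell P_{\ell c}=\pi_cP_{c\ell}$, the adjoints are
$$
\mathsf L^*S=\sum_j\beta_{c_j}(S-S_j)\,S_j,\qquad \mathsf C^*S=\sum_j\beta_\ell(S_j)\,(S-S_j).
$$
Note that $\mathsf L^*S=0$ unless $r=1$. It follows that
$$
\mathsf L^*\mathsf M_g\mathsf L=\mathsf M_{Pg}.\tag{5}
$$
Taking $g=\mathbf 1$ shows that $\mathsf L$ is bounded. Set $\xi=\mathsf C+\mathsf C^*$.

On functions of rooted trees, $A$ sums over all moves of the root to a neighbor, and $D$ multiplies by the degree of the root.

**Lemma 2.** *Under the map $\Psi$,*
$$
A=\nu\,\mathsf P+\sqrt\nu\,(\mathsf L+\mathsf L^*)+\mathsf R,\qquad D=\nu\,\mathsf M_\kappa+\sqrt\nu\,\xi+\mathsf N .
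$$

*Proof.* Seen from a child $u$, the tree is $T_u$ with one extra branch, $T-T_u$. By (2),
$$
(A\Psi_S)(T)=\sum_u\Psi_S(T_u)+\nu^{-1/2}\sum_j\sum_u\Psi_{S-S_j}(T_u)\,\Psi_{S_j}(T-T_u).
$$
By (3) with $g=0$, the first sum is $\sqrt\nu\,\Psi_{\mathsf LS}+\nu\Psi_{\mathsf PS}$. By (3) with $h=\Psi_{S-S_j}$, the last inner sum is
$$
\sqrt\nu\,\Psi_{S^{(j)}}+\nu\beta_{c_j}(S-S_j)\Psi_{S_j},
$$
where $S^{(j)}$ is $S$ rerooted at its $j$th child. This proves the formula for $A$.

For $D$, identity (2) gives $|\eta|\Phi_g(\eta)=\sum_{x\in\eta}(1+g(x))\Phi_g(\eta-\delta_x)$. By (3), this equals
$$
\partial_s\Phi_{g+s}\big|_{s=0}+\partial_s\Phi_{(1+s)g}\big|_{s=0}+\nu\kappa_\ell\Phi_g+\Phi_g\int g\,d\Lambda_\ell .
$$
After extracting coefficients, the four terms give $\sqrt\nu\,\mathsf C$, $\mathsf N$, $\nu\mathsf M_\kappa$ and $\sqrt\nu\,\mathsf C^*$. ∎

**Example 2.** Lemma 2 already shows that depth can change the rate of a poly-GNN when the separation assumption of [1] fails. Take two equally likely classes, $B=\theta\theta^T$ with $\theta=(1,2)$, and $f_1=(2,-1)$. Then $Pf_1=0$, and in $\mathcal H$,
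$$
A\mathsf x_1=\sqrt\nu\,\mathsf L\mathsf x_1,\qquad
A^2\mathsf x_1=\nu(\mathsf L^2+\mathsf M_\kappa)\mathsf x_1+O(\sqrt\nu),\qquad
A^3\mathsf x_1=-\tfrac32\nu^2\theta+O(\nu^{3/2}).
$$
The SNR is zero at depth one, of constant order at depth two, and of order $\sqrt\nu$ at depth three.

### 3.2 Leading Order Operators

Let $\tau=\nu^{-1/2}$. Consider finite combinations of words whose coefficients are real Laurent polynomials in $\tau$. By Lemma 2, each is represented by a Laurent polynomial in $\tau$ with coefficients in $\mathcal F$.

Let $\mathcal M$ be the set of $u\in\mathcal F$ for which one of these representations has the form
$$
u+\tau u_1+\dots+\tau^ju_j.
$$
This is a linear space containing $\mathsf x_0,\dots,\mathsf x_d$.

Let $\mathsf K$ be the orthogonal projection onto $\ker\mathsf P$. Define the bounded self-adjoint operator $\mathsf W=\mathsf K(\mathsf L+\mathsf L^*)\mathsf K$.

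**Lemma 3.** *$\mathcal M$ is invariant under $\mathsf P$, $\xi$ and $\mathsf W$.*

*Proof.* Here $O(\tau^j)$ means $\tau^j$ times a polynomial in $\tau$ whose coefficients map $\mathcal F$ to $\mathcal F$. It suffices to write each of the three operators, up to $O(\tau)$, as a polynomial in $A$ or $D$ with Laurent coefficients.

First, $\tau^2A=\mathsf P+O(\tau)$.

Next, choose a polynomial $q$ with $q(\kappa_c)=0$ and $q'(\kappa_c)=1$ for all $c$. Since $\mathsf M_\kappa$ commutes with $\xi$,
$$
\tau^{-1}q(\tau^2D)=\xi+O(\tau).
$$

Finally, choose a polynomial $p$ with $p(0)=1$ that vanishes at the nonzero eigenvalues of $P$. Then $p(\tau^2A)=\mathsf K+O(\tau)$. Since $\mathsf{KP}=\mathsf{PK}=0$, we have $p(\tau^2A)\,\mathsf P\,p(\tau^2A)=O(\tau^2)$. Hence
$$
p(\tau^2A)\,\tau A\,p(\tau^2A)=\mathsf W+O(\tau).\qquad∎
$$

### 3.3 From Graph Noise to Color Refinement

**Lemma 4.** *There is a unitary group $(U_t)_{t\in\mathbb R}$ on $\mathcal H$ that commutes with every $\mathsf M_g$ and satisfies $U_tu=\sum_j(it\xi)^ju/j!$ for $u\in\mathcal F$. For every $u\in\mathcal H$,*
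$$
\|(\mathsf W-\mathsf L)U_tu\|\to0\qquad\text{as }t\to\infty.
$$

*Proof.* By (4), the patterns with root mark $(\ell,m)$ span a symmetric Fock space whose particles are the branches. On this space, $\mathsf C$ is the creation operator of the one-particle vector $e=\sum_c\bullet_c$. Its squared norm is $\kappa_\ell>0$.

Split the one-particle space into $\mathbb Ce$ and its orthogonal complement. This identifies the Fock space with $L^2(\mathbb R,\gamma)\otimes\mathcal H'$, where $\gamma$ is the standard Gaussian measure. Having $j$ particles in state $e$ corresponds to the Hermite polynomial $h_j(s)$, and $\xi$ becomes multiplication by $\sqrt{\kappa_\ell}\,s$.

Let $U_t$ be multiplication by $e^{it\sqrt{\kappa_\ell}s}$. It preserves root marks, so it commutes with $\mathsf M_g$. Elements of $\mathcal F$ are polynomial in $s$, so the exponential series converges on them by dominated convergence.

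Let $\mathsf E$ be the projection onto patterns with at most one branch. On each Fock space its range lies in $\operatorname{span}\{h_0,h_1\}\otimes\mathcal H'$. By the Riemann–Lebesgue lemma, $\|\mathsf EU_tu\|\to0$ for product vectors $u$. By density the same holds for all $u$.

On patterns with at least two branches, $\mathsf K$ is the identity and $\mathsf L^*$ vanishes. Also $\mathsf{KL}=\mathsf L$. Thus $\mathsf W-\mathsf L=(\mathsf W-\mathsf L)\mathsf E$, and the claim follows. ∎

**Proposition 1.** *$P\mathcal V\subseteq\mathcal M$.*

*Proof.* Let $\overline{\mathcal M}$ be the closed complex span of $\mathcal M$. By Lemmas 3 and 4, it is invariant under the bounded operators $\mathsf P$, $\mathsf W$ and $U_t$. The set
$$
\mathcal G=\{g\in\mathbb R^L:\mathsf M_g\overline{\mathcal M}\subseteq\overline{\mathcal M}\}
$$
is a subspace that contains $\mathbf 1$ and is closed under products.

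Take $g\in\mathcal G$, $u\in\overline{\mathcal M}$ and $v\perp\overline{\mathcal M}$. By Lemma 4 and (5), as $t\to\infty$,
$$
\begin{aligned}
0&=\langle v,U_{-t}\mathsf W\mathsf M_g\mathsf WU_tu\rangle
=\langle\mathsf WU_tv,\mathsf M_g\mathsf WU_tu\rangle\\
&=\langle\mathsf LU_tv,\mathsf M_g\mathsf LU_tu\rangle+o(1)
=\langle v,\mathsf M_{Pg}u\rangle+o(1).
\end{aligned}
$$
Hence $Pg\in\mathcal G$. It follows that $\mathcal E\subseteq\mathcal G$.

Since $\mathsf P$ kills the noise part of $\mathsf M_g\mathsf x_m$, the space $P\mathcal V$ is spanned by the vectors
$$
\mathsf P\mathsf M_{g_1}\mathsf P\mathsf M_{g_2}\cdots\mathsf P\mathsf M_{g_r}\mathsf x_m,\qquad r\ge1,\quad g_i\in\mathcal E,\quad 0\le m\le d.
$$
These vectors lie in $\mathsf P\overline{\mathcal M}$. As $\mathsf P$ has finite rank, $\mathsf P\overline{\mathcal M}$ is the complex span of $\mathsf P\mathcal M$, with no closure needed. Taking real parts gives $P\mathcal V\subseteq\mathsf P\mathcal M\subseteq\mathcal M$. ∎

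The last step is what keeps the depth bounded, even though $U_t$ is not a polynomial in $\xi$.

*Proof of Theorem 2.* Let $g\in P\mathcal V$. Proposition 1 gives a combination of words $G$ represented by $g+\tau u_1+\dots+\tau^ju_j$. The norms in $\mathcal H$ do not depend on $\nu$, so
$$
\mathbb Q[(G-g_{y_o})^2]=O(1/\nu).\tag{6}
$$
Lemma 1(a) transfers this bound to the graph. Working with a basis of $P\mathcal V$, we obtain a depth $k_1$ and an exponent $C$, neither depending on $g$, such that $G\in\mathcal N_{k_1}$ has coefficients $O(\nu^C)$. ∎

## 4 Noise Analysis

Explore the graph breadth first from $o$ for $k$ generations. Let $T_n$ be the resulting ordered tree, with its labels and features. Call the other edges among its vertices *surplus*. Given a constant $M$, call a tree *tame* if no vertex has more than $M\nu$ children. The next lemma is proved in Appendix A.

**Lemma 5.** *Fix $k,a,\mu$ and a sufficiently large $M$.*

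*(a) Both $T_n$ and the first $k$ generations under $\mathbb Q_{a,\mu}$ are tame except with probability at most $e^{-(M-o(1))\nu}$.*

*(b) On tame trees, the law of $T_n$ under $\mathbb P_\ell$ has density $1+o(1)$, uniformly, with respect to the law of the first $k$ generations under $\mathbb Q_\ell$.*

*(c) Given a tame $T_n$, the probability of at least $h\ge1$ surplus edges is at most $n^{-h/2}$.*

### 4.1 Proof of Theorem 3

The network $G$ may have heavy tails. We suppress them with further aggregation.

Choose an integer $b\ge1$, independent of $g$, such that $(G-g_{y_o})^2=O(\nu^b)$ whenever all degrees and feature norms in the ball are at most $\nu^2$. Set
$$
s=b+2,\qquad K=2b+k_1+3,\qquad k_0=K+k_1.
$$
By (1), there is $g\in P\mathcal V$ with $P^{K-1}g=w$. Let $G$ be its network, with value $G_u$ at node $u$, and put $\phi=\nu^{-K}A^KG$.

Fix a large $M$ and explore $k_0$ generations. Constants below may depend on $M$. By Lemma 5 and Gaussian tail bounds, the following hold except with probability at most $e^{-(M-o(1))\nu}$:

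- $T_n$ is tame, and all its features have norm at most $\nu$.
- The number of surplus edges is $h\le\nu/\sqrt{\log n}=o(\nu)$.

We show that this event and the deviation in Theorem 3 occur together with probability $O(e^{-c\nu^2})$. This suffices, since $M$ is arbitrary.

**Reduction to the tree.** Let $A_T$ be the adjacency matrix of $T_n$, and let $A'$ also include the surplus edges. A tree of maximum degree $\Delta$ has norm at most $2\sqrt\Delta$. So $\|A_T\|=O(\sqrt\nu)$, while $\|A'-A_T\|\le\sqrt{2h}=o(\sqrt\nu)$.

Write $|u|$ for the generation of $u$. We have $\phi=\sum_u z_uG_u$ with $z=\nu^{-K}(A')^Ke_o$. Moreover,
$$
\|z\|_2=O(\nu^{-K/2}),\qquad\|z-\nu^{-K}A_T^Ke_o\|_2=o(\nu^{-K/2}).
$$
Both vectors are supported on the $O(\nu^K)$ vertices with $|u|\le K$. So the second has $\ell_1$ norm $o(1)$.

Only $O(\nu^{K-1})$ walks of length $K$ from $o$ in $T_n$ take a step toward the root. Hence $z$ is within $o(1)$, in $\ell_1$, of $\nu^{-K}$ times the indicator of generation $K$. Put
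$$
V_r=\nu^{-r}\sum_{|u|=r}(P^{K-r}g)_{y_u},\qquad Y=\nu^{-K}\sum_{|u|\le K}(G_u-g_{y_u})^2.
$$
By Cauchy–Schwarz,
$$
\phi=V_K+o(1)+O(\sqrt Y).\tag{7}
$$

**The main term.** Let $1\le r<K$. In the Poisson tree, condition on the first $r$ generations, and suppose they are tame. The class counts in generation $r+1$ are Poisson with means $O(\nu^{r+1})$. The increment $V_{r+1}-V_r$ is $\nu^{-r-1}$ times a fixed linear combination of the centered counts. Its absolute value therefore exceeds any fixed $\delta'>0$ with probability $O(e^{-c\nu^{r+1}})$.

By Lemma 5(b), the event that $T_n$ is tame and $|V_K-V_1|>\delta/2$ has probability $O(e^{-c\nu^2})$. Note that $V_1=\nu^{-1}\sum_{j\sim o}w_{y_j}$.

**The remainder.** Generations $r\le K-b-1$ contribute $O(1/\nu)$ to $Y$. So do the $O(\nu^{k_1+1})$ vertices within distance $k_1$ of a surplus edge. At every other vertex, $G_u$ can be computed in $T_n$. By Lemma 5(b), it remains to treat one generation $r\in[K-b,K]$ of the Poisson tree. Put $j=r-s$, so that $j>k_1$.

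For $v$ in generation $s$, let
$$
Y(v)=\nu^{-j}\sum_{u\in T_v,\ |u|=r}(G_u-g_{y_u})^2
$$
if $T_v$ obeys the offspring and feature bounds down to generation $k_0$. Otherwise let $Y(v)=0$.

Since $j>k_1$, the variable $Y(v)$ depends only on $T_v$. Given the first $s$ generations and their labels, the $Y(v)$ are thus independent. They lie in $[0,C\nu^b]$.

To bound their means, let $n_j$ be the size of generation $j$. For fixed $\nu$, the law $\mathbb Q$ is a local limit of finite graphs, so it obeys the mass transport principle [27]. This gives
$$
\mathbb Q\Big[\sum_{|u|=j}(G_u-g_{y_u})^2\Big]=\mathbb Q\big[n_j\,(G-g_{y_o})^2\big]=O(\nu^{j-1}).
$$
For the last step, use (6) on $\{n_j\le(M\nu)^j\}$. The complement has exponentially small probability, so Hölder's inequality and the moment bound of Lemma 1 make its contribution negligible. Since $\mathbb Q_c\le\mathbb Q/\pi_c$, each $Y(v)$ has conditional mean $O(1/\nu)$.

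A sum of independent variables in $[0,\lambda]$ with total mean $m$ exceeds $t>m$ with probability at most $(em/t)^{t/\lambda}$. On tame trees there are at most $(M\nu)^s$ terms. Therefore $\nu^{-s}\sum_vY(v)>\delta'$ has probability at most
$$
e^{-c\nu^{s-b}}=e^{-c\nu^2}.
$$
On our event, $\nu^{-s}\sum_vY(v)$ bounds the remaining contribution of generation $r$ to $Y$. Taking $\delta'$ small and using (7) completes the proof. ∎

### 4.2 What a Linear Network Cannot See

**Lemma 6.** *Suppose $a-a'\perp\mathcal V$. Then the ordered tree $T$, without labels or features, has the same law under $\mathbb Q_{a,\mu}$ and $\mathbb Q_{a',\mu'}$. For each $u\ne o$, the conditional mean of $x_u$ given $T$ is also the same under both laws.*

*Proof.* For a color $J$ with indicator $\mathbf 1_J$, the value $(P\mathbf 1_J)_c$ depends only on the color of $c$. Also $a^T\mathbf 1_J=a'^T\mathbf 1_J$. So the tree with its non-root vertices colored has the same law in both cases.

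Given this colored tree, the labels can be drawn from the root downward. A child of color $J$ whose parent has label $c$ receives label $c'\in J$ with probability $P_{cc'}/(P\mathbf 1_J)_c$. At the root, $a$ replaces the row of $P$.

Suppose the path to $u$ has colors $J_1,\dots,J_r$. Write $\Pi_i=\operatorname{diag}(\mathbf 1_{J_i})$. The normalizing constants above depend only on the colors. Hence the conditional mean of $x_{um}$ is
$$
\frac{a^T\Pi_1P\Pi_2\cdots P\Pi_rf_m}{a^T\Pi_1P\Pi_2\cdots P\Pi_r\mathbf 1}.
$$
The numerator and the denominator both pair $a$ with an element of $\mathcal V$. They are unchanged when $a'$ replaces $a$. ∎

### 4.3 Proof of Theorem 4

On trees, every $\phi\in\mathcal N_k$ has the form $\phi=b(T)+\sum_u\omega_u(T)^Tx_u$. If $a-a'\perp\mathcal V$, Lemma 6 gives
$$
\mathbb Q_{a,\mu}[\phi]-\mathbb Q_{a',\mu'}[\phi]=\bar\omega^T(\mu-\mu'),\tag{8}
$$
where $\bar\omega$ is the common mean of $\omega_o(T)$.

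(a) Take $a=P_{\ell*}$ and $a'=P_{\ell'*}$. By (8), the two tree means differ by at most $\|\bar\omega\|\,\|\mu_\ell-\mu_{\ell'}\|$. Conditioning on everything except $\varepsilon_o$ shows that each tree variance is at least $\sigma^2\|\bar\omega\|^2$. So the SNR on the tree is at most $\mathrm{SNR}_0$. Lemma 1(a) transfers this bound to the graph, uniformly in $\phi$.

(b) Let $a,a'$ attain $I_{\mathcal V}$. By (8), $\phi$ has the same mean $m$ under $\mathbb Q_{a,\mu_\ell}$ and $\mathbb Q_{a',\mu_\ell}$.

Suppose first that $m>0$. By Lemma 1(b), $\mathbb Q_{a',\mu_\ell}(\phi>0)\ge\nu^{-C}$. Let $\Omega$ be the event that:

- the first $k$ generations are tame;
- $\|x_o\|\le\sqrt\nu$;
- the class counts of the root's children satisfy $|N_c-\nu a'_c|\le\nu^{2/3}$ for all $c$.

Under $\mathbb Q_{a',\mu_\ell}$, the probability of $\Omega^c$ is smaller than any power of $1/\nu$.

Since $H(a'|P_{\ell'*})<\infty$, the law $\mathbb Q_{a',\mu_\ell}$ is absolutely continuous with respect to $\mathbb Q_{\ell'}$. On $\Omega$, almost surely under the former law,
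$$
\begin{aligned}
\log\frac{d\mathbb Q_{a',\mu_\ell}}{d\mathbb Q_{\ell'}}
&=\sum_{c:\,a'_c>0}N_c\log\frac{a'_c}{P_{\ell'c}}-\nu\sum_c(a'_c-P_{\ell'c})+O(\sqrt\nu)\\
&=\nu H(a'|P_{\ell'*})+o(\nu).
\end{aligned}
$$
Hence $\mathbb Q_{\ell'}(\{\phi>0\}\cap\Omega)\ge e^{-(I_{\mathcal V}+o(1))\nu}$. By Lemma 5(b) and (c), the same bound holds for $\mathbb P_{\ell'}(\phi>0)$.

If $m\le0$, apply this argument to $a$, $\ell$ and $\{\phi\le0\}$. All estimates are uniform in $\phi$.

(c) Now $\mathcal V$ consists of the vectors constant on the cells of a partition. The feature means are constant on these cells, and so is $P\mathbf 1_J$ for each cell $J$. Thus the law of the tree with its features depends on $a$ only through the numbers $a^T\mathbf 1_J$.

The two laws used in (b) therefore agree on everything that is observed. For any measurable $\phi$, one of the events $\{\phi\le0\}$ and $\{\phi>0\}$ has probability at least $1/2$ under this common law. The proof of (b) then applies.

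If the pair is not separable, the observed parts of $\mathbb Q_\ell$ and $\mathbb Q_{\ell'}$ differ only in the mean of the independent Gaussian vector $x_o$. Their total variation distance is a constant less than one. Lemma 5 transfers this to the graph. ∎

## 5 Conclusion

On sparse block models, linear message passing is governed by the space $\mathcal V$, which can be strictly larger than the space $\mathcal V_0$ of the noiseless model. Such networks distinguish every pair of classes that color refinement distinguishes. With invertible connectivity, their error exponent is exactly $I_{\mathcal V}$. Activation functions can improve this exponent only when the features make $\mathcal V$ fail to be closed under products.

Three questions remain open. Our proof gives no explicit bound on the depth $k_0$. For singular $B$, we only place the exponent between $I_{P\mathcal V}$ and $I_{\mathcal V}$. Finally, the degree term is necessary when features are present, but we do not know whether polynomials in $A$ alone suffice when the input is constant.

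## A Proofs for the Tree Approximation

### A.1 Proof of Lemma 1

A product of at most four words is a sum over root-preserving homomorphisms from a fixed tree, weighted by feature coordinates. Group the homomorphisms according to which vertices they identify. Each group counts injective copies of a connected simple graph, say with $v$ vertices and $t$ edges.

Under $\mathbb P_\ell$, its expectation is a constant times
$$
(n-1)\cdots(n-v+1)\,(\nu/n)^t.
$$
Under $\mathbb Q_\ell$, it is the same constant times $\nu^t$ if $t=v-1$, and zero otherwise. So these mixed moments differ by $O(\nu^C/n)$ between the graph and the tree. Under any $\mathbb Q_{a,\mu}$ they are polynomials in $\nu$. This proves the moment bound.

Choose words $1,F_1,\dots,F_N$ that form a basis of $\mathcal N_k$, viewed as a space of functions on rooted graphs with features. For $a\neq0$, we claim that the covariance matrix $\Gamma(\nu)$ of $(F_i)$ under $\mathbb Q_{a,\mu}$ is positive definite for all $\nu>0$.

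Indeed, every finite tree of height at most $k$ has positive probability, and the features have a positive density. So a combination of words that is almost surely constant takes that constant value on all trees with all features. Words take the same value on a graph and on its universal cover. The combination is therefore constant on all graphs, and its coefficients on the $F_i$ vanish.

Thus $\det\Gamma(\nu)$ is a polynomial that is positive for $\nu>0$, and it is bounded below on $[1,\infty)$. The entries of $\Gamma$ are $O(\nu^C)$, so its least eigenvalue is at least $\nu^{-C'}$. Consequently, if $\phi=b_0+\sum_ib_iF_i$ has variance $s^2$, then
$$
\max_{i\ge1}|b_i|\le\nu^Cs.
$$
Part (a) follows, since $\nu^C/n\to0$ for every $C$.

For (b), put $Y=\phi-m$ and assume $s>0$, the other case being trivial. The coefficient bound gives $\|Y\|_4\le\nu^Cs$. By Hölder's inequality, and because $Y$ is centered,
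$$
\frac{s^3}{\|Y\|_4^2}\le\|Y\|_1=2\,\mathbb Q_{a,\mu}[Y^+]\le2s\,\mathbb Q_{a,\mu}(Y>0)^{1/2}.
$$
The same holds for $-Y$. If $a=0$, the tree is a single vertex and $\phi$ is Gaussian, so (b) is immediate. ∎

### A.2 Proof of Lemma 5

(a) Given the exploration so far, each offspring number is dominated by a binomial or Poisson variable with mean at most $C\nu$. For $M\ge e^2C$, it exceeds $M\nu$ with probability at most $e^{-M\nu}$. The first violation must occur among the first $O(\nu^k)$ explored vertices. A union bound proves the claim.

(b) Order children by their indices in $[n]$. Fix a tame ordered tree with labels and $N=O(\nu^k)$ vertices. Below, $u$ ranges over generations less than $k$, and $r_u$ is the number of children of $u$.

There are $(n-1)\cdots(n-N+1)/\prod_ur_u!$ ways to assign indices. For each of them:

- The labels and tree edges have probability $\prod_{u\to v}\nu P_{y_uy_v}/n$.
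- The required non-edges among the tree's vertices have probability $1-O(N^2\nu/n)$.
- The probability that no other vertex is adjacent to any $u$ is
$$
\Big(\sum_c\pi_c\prod_u\big(1-\nu B_{y_uc}/n\big)\Big)^{n-N}=\exp\Big(-\nu\sum_u\kappa_{y_u}+O(N^2\nu^2/n)\Big).
$$

The total is $1+O(N^2\nu^2/n)$ times
$$
\prod_u\frac{e^{-\nu\kappa_{y_u}}}{r_u!}\prod_{u\to v}\nu P_{y_uy_v},
$$
which is the probability of the same tree under $\mathbb Q_\ell$. Given the labels, the features have the same law in both models.

(c) Pairs not examined during the exploration are independent edges, each with probability at most $C\nu/n$. At least $h$ of them are present with probability at most $(CN^2\nu/n)^h$. By (A2), this is at most $n^{-h/2}$. ∎
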